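\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{A Covering Proof of the Regret Bound for Sliding-Window UCB in Budget-Limited Dynamic Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A device that offloads computations to edge servers must learn which server to use while its energy lasts and while the network changes. Ghoorchian and Maghsudi modeled this task as a budget-limited multi-armed bandit with piece-wise stationary rewards and costs, and bounded the regret of a sliding-window policy, BPRPC-SWUCB. Their analysis counts suboptimal pulls and builds confidence intervals for every arm. We give a short, self-contained proof of the same bound, with the same constants, that does neither. The index of the pulled arm already certifies the reward that this arm has earned in the current window, so it suffices to cover its pulls by disjoint windows. Deviation inequalities are needed for the optimal arm only, and any bounded range of costs is allowed. We take the index to be infinite when the denominator of its exploration term is not positive, and show that the bound fails if the negative value is used instead.
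\end{abstract}

\section{Introduction}
In edge computing, each offloaded job gives a device a random benefit and consumes a random amount of energy. The statistics of both depend on the chosen server, are unknown to the device, and may change abruptly. In \cite{GM19}, server selection is therefore formulated as a Multi-Armed Bandit (MAB) problem with a budget. The proposed policy, BPRPC-SWUCB, pulls the arm with the largest Upper Confidence Bound (UCB) on its reward-to-cost ratio, computed from a window of recent rounds. The main result \cite[Theorem 1]{GM19} bounds its expected regret.

The usual analysis of such a policy asks how likely a poor arm is to look good. We avoid this question. An arm that looks good in a window has actually paid well in that window, and the player keeps that reward whatever the true mean is. Adding up the realized rewards over disjoint windows then gives the regret bound.

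\subsection{Related Works}
The only earlier proof of this bound that we know is the one in \cite{GM19}. It combines the ratio index of \cite{Ding13} with the sliding-window analysis of \cite{Garivier08}, which descends from \cite{Auer02}. Pulls of rarely sampled arms are handled by a counting lemma \cite[Lemma 25]{Garivier08}. Every other suboptimal pull is attributed to one of three events, and a deviation inequality \cite[Corollary 21]{Garivier08} is applied four times per arm. Later works study different policies for stationary budgeted bandits \cite{Cayci20}, \cite{Heyden23} and for non-stationary bandits with knapsacks \cite{Liu22}.

Several of our ingredients are known. Covering a trajectory greedily by intervals with a good average is the device of \cite{KW82} for proving the ergodic theorem. Reading the index at the last pull of an arm is standard for stationary bandits \cite{Slivkins19}. In \cite{Ren24}, the authors combine a tangent to a square-root boundary with Wald's identity, and they integrate over the shortfall of the optimal index; our variables $\phi_\theta$ and $g_\theta$ play similar roles. Finally, inequality (\ref{eq:peel}) is the peeling bound of \cite{Garivier08}, which we reprove in a few lines. We have not seen the covering argument applied to sliding-window policies before.

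\subsection{Our Contribution}
\begin{itemize}
\item We prove \cite[Theorem 1]{GM19} by one deterministic covering. It replaces the counting lemma, the three-event decomposition, and all deviation bounds for suboptimal arms. We import only textbook facts about martingales.
\item The proof applies to every cost range and every exploration parameter allowed in the statement. This includes cases that the original argument leaves open (Remark \ref{rem:gaps}).
\item It also gives the bound (\ref{eq:sharp}), in which the price of a change point does not grow with the number of arms.
\end{itemize}

\subsection{Organization}
Section \ref{sec:model} recalls the problem and the policy. Section \ref{sec:analysis} states three lemmas and the regret bound, and Section \ref{sec:con} summarizes the argument. All proofs are in Section \ref{sec:app}.

\section{System Model}
\label{sec:model}
\subsection{Rewards, Costs, and Regret}
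There are $S$ arms. In round $\theta$, arm $i$ has a reward $r_{i,\theta}\in[0,r_{\max}]$ with mean $\mu_{i,\theta}$ and a cost $c_{i,\theta}\in[c_{\min},c_{\max}]$ with mean $\eta_{i,\theta}$, where $c_{\min}>0$.

\begin{assumption}
Outcomes of different rounds are independent. The reward and cost distributions in round $\theta\ge2$ equal those in round $\theta-1$, unless $\theta$ belongs to a deterministic set of change points. Outcomes of the same round may be dependent.
\end{assumption}

The player pulls arm $I_\theta$. Oracle pulls the optimal arm $i^*_\theta=\arg\max_i\mu_{i,\theta}/\eta_{i,\theta}$, with ties broken in a fixed order. Their stopping rounds $T(B)$ and $T^*(B)$ are the last rounds at which their respective total costs are at most the budget $B$. The regret is
\begin{equation}
R_{T(B)}=\sum_{\theta=1}^{T^*(B)}r_{i^*_\theta,\theta}-\sum_{\theta=1}^{T(B)}r_{I_\theta,\theta}.
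\end{equation}
Let $\Upsilon_{T(B)}$ count the change points before $T(B)$, and let
\begin{equation}
\Delta(i)=\min\Big\{\frac{\mu_{i^*_\theta,\theta}}{\eta_{i^*_\theta,\theta}}-\frac{\mu_{i,\theta}}{\eta_{i,\theta}}\ :\ \theta\le T(B),\ i\ne i^*_\theta\Big\}.
\end{equation}
An empty minimum is $\infty$, and formulas with $\Delta(i)\in\{0,\infty\}$ are read as limits.

\subsection{The Policy BPRPC-SWUCB}
Fix $\xi>1/2$ and an integer $\tau\ge2$. The window of round $\theta$ is $W_\theta=\{k\ge1:\theta-\tau\le k<\theta\}$. Let $N_\theta(i)$ be the number of pulls of arm $i$ in $W_\theta$, and let $\bar r_\theta(i)$ and $\bar c_\theta(i)$ be their average reward and cost. The index of arm $i$ is $\bar r_\theta(i)/\bar c_\theta(i)+E_\theta(i)$, where
\begin{equation}
\label{eq:index}
E_\theta(i)=\frac{(1+\frac{r_{\max}}{c_{\min}})\,r_{\max}\,\epsilon_\theta(i)}{c_{\min}-r_{\max}\,\epsilon_\theta(i)},
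\qquad
\epsilon_\theta(i)=\sqrt{\frac{\xi\log\min\{\theta,\tau\}}{N_\theta(i)}}.
\end{equation}
If $N_\theta(i)=0$ or the denominator of $E_\theta(i)$ is not positive, then $E_\theta(i)$ and the index are $+\infty$ (see Remark \ref{rem:infty}). The player always pulls an arm of largest index. The initialization $I_\theta=\theta$ for $\theta\le S$ obeys this rule too.

\section{Analysis of BPRPC-SWUCB}
\label{sec:analysis}
In the lemmas and the proofs, we measure rewards in units of $r_{\max}$ and costs in units of $c_{\min}$. Put
\[
n=B/c_{\min},\qquad K=c_{\max}/c_{\min},\qquad a=r_{\max}/c_{\min}.
\]
Rewards now lie in $[0,1]$, costs lie in $[1,K]$, and the budget is $n$. We imagine that both policies keep playing until round $\lfloor n\rfloor$. Gaps and indices are divided by $a$, so the exploration term becomes $E=(1+a)\epsilon/(1-a\epsilon)$. We use only two of its properties, both of which also hold when $E=+\infty$:
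\begin{equation}
\label{eq:H}
E\ge\epsilon,\qquad\quad E\ge u>0\ \Longrightarrow\ N\le H(u):=\Big(\frac{1+a}{u}+a\Big)^2\xi\log\tau .
\end{equation}
On $(0,1]$, the functions $H(u)$ and $uH(u)$ decrease, while $u^2H(u)$ increases. Define
\[
J_i=H\big(\Delta(i)/2\big),\qquad
D(\xi)=\Bigg\lceil\frac{\log\tau}{\log\big(1+4\sqrt{1-(2\xi)^{-1}}\big)}\Bigg\rceil .
\]

When the round $\theta$ is clear, $\mu,\eta,\bar r,\bar c,\epsilon$ refer to the optimal arm $i^*_\theta$. The outcome of the player's pull is $(r_\theta,c_\theta)$, and $\lambda=\mu_{I_\theta,\theta}/\eta_{I_\theta,\theta}$. A round is \emph{regular} if it has the same distributions as all rounds in its window.

The first lemma contains all the deviation estimates that we need. Its variables $g_\theta$ matter only in the first $\tau$ rounds and can be taken as zero on a first reading.

\begin{lemma}
\label{lem:dev}
There are random variables $g_1\ge g_2\ge\dots\ge0$ with $\sum_\theta\E[g_\theta]\le\log^2\tau+2$ such that the events
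\[
\mathcal A_\theta=\{\bar r<\mu-g_\theta-\epsilon\}\cup\{\bar c>\eta+2(K-1)\epsilon\},
\qquad
\mathcal L_\theta=\{(1-\tfrac1K)(\bar c-1)>1\}
\]
satisfy
\[
\sum_{\theta\le n}\Prob(\mathcal A_\theta)\le\big(D(\xi)+1\big)\frac n\tau+\frac12,
\qquad
\Prob(\mathcal L_\theta)\le(1-\tfrac1K)(\eta-1).
\]
Here both events are understood to include the conditions that $\theta$ is regular and $N_\theta(i^*_\theta)\ge1$.
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:dev}.
\end{proof}

Next, we bound the regret in terms of realized outcomes. Let $x=\min\{2\eta,(K+\eta)/2\}$, so that $\eta\le x\le K$. The \emph{charge} of round $\theta$ is
\begin{equation}
\label{eq:phi}
\phi_\theta=\frac{\mu-K\lambda}{\mu-x\lambda}\cdot\frac{(\mu+x\lambda)c_\theta-2xr_\theta}{K}
\quad\text{if }K\lambda<\mu,
\qquad \phi_\theta=0\quad\text{otherwise.}
\end{equation}

\begin{lemma}
\label{lem:budget}
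There is a random round $M\le T(B)$ such that
\[
\E[R_{T(B)}]\le n\big(1-\tfrac1K\big)+1+\E\Big[\sum_{\theta\le M}\big(\phi_\theta-\ind_{\mathcal L_\theta}\big)\Big].
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:budget}.
\end{proof}

The purpose of the charge is easiest to see for equal costs, $K=1$. Then $\phi_\theta=2(\mu-r_\theta)-\delta$ is an unbiased estimate of the gap $\delta=\mu-\lambda>0$ of the pulled arm $i$. Suppose that this arm has index at least $\mu$, and that its $N$ pulls in the window have average reward $\mu-u$. Their total charge is $N(2u-\delta)$. If it is positive, then $u>\delta/2$, and by (\ref{eq:H}) it is at most $2uH(u)\le\delta H(\delta/2)\le J_i$. The next lemma is the same deterministic observation for general $K$, with the level $\mu/x$ in place of $\mu$.

\begin{lemma}
\label{lem:window}
Every round has $\phi_\theta\le2$. If $\theta\le T(B)$ is regular and $\mathcal A_\theta$ does not occur, then $\phi_\theta\le\ind_{\mathcal L_\theta}$ or
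\begin{equation}
\label{eq:anchor}
\sum_{k\in W_\theta:\ I_k=I_\theta}(\phi_k-2g_k)\le J_{I_\theta}.
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix \ref{app:window}.
\end{proof}

Summing (\ref{eq:anchor}) over disjoint windows yields the bound of \cite{GM19}, which we state in the original units.

\begin{theorem}
\label{thm:main}
For every $\xi>1/2$ and every integer $\tau\ge2$, BPRPC-SWUCB satisfies
\begin{align}
\label{eq:main}
\E[R_{T(B)}]\le r_{\max}\,\E\Bigg[&\frac{B}{c_{\min}}\Big(1-\frac{c_{\min}}{c_{\max}}\Big)+1\nonumber\\
&+\sum_{i=1}^S\Big(C(\tau,i)\frac{B}{c_{\min}}\frac{\log\tau}{\tau}+\tau\Upsilon_{T(B)}+2\log^2\tau\Big)\Bigg],
\end{align}
where
\[
C(\tau,i)=\Bigg(\frac{2(1+\frac{r_{\max}}{c_{\min}})+\Delta(i)}{c_{\min}\Delta(i)}\Bigg)^2r_{\max}^2\,\xi\,
\frac{\big\lceil\frac{B}{c_{\min}\tau}\big\rceil}{\frac{B}{c_{\min}\tau}}+\frac{4D(\xi)}{\log\tau}.
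\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

\begin{remark}[Reading of the statement]
The quantities $\Delta(i)$ and $\Upsilon_{T(B)}$ depend on the random round $T(B)$, so we have written an expectation on the right of (\ref{eq:main}). It disappears when they are replaced by deterministic bounds, such as their values at the horizon $B/c_{\min}$. For $\tau=1$, the constant $C(\tau,i)$ is undefined.

The window printed in \cite{GM19} includes the round being decided, and we have shifted it back by one. The proof is unchanged if that round is simply omitted. The theorem also holds if the round that overdraws the budget is rewarded: this adds at most $r_{\max}$ to the regret, and Appendix \ref{app:main} leaves room for it.
\end{remark}

\begin{remark}[The infinite index]
\label{rem:infty}
The proof in \cite{GM19} tacitly treats the denominator in (\ref{eq:index}) as positive. We use the value $+\infty$ otherwise, as \cite{Cayci20} does for a similar index. With negative values, the theorem would be false.

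To see this, take $r_{\max}=c_{\min}=c_{\max}=\xi=1$, $\tau\ge3$, and two stationary Bernoulli arms with means $2/3$ and $1/3$. From round $3$ on, an arm with one sample in the window has a negative index. With probability $1/9$, the first rewards are $0$ and $1$, respectively. The worse arm is then pulled in round $3$ and keeps a positive index afterwards, so the better arm can be pulled only when it is absent from the window. The regret is linear in $B$, whereas (\ref{eq:main}) is $O(\sqrt B\log B)$ for $\tau=\lceil\sqrt B\rceil$.
\end{remark}

\begin{remark}[Comparison with the original argument]
\label{rem:gaps}
Three steps in \cite{GM19} need more than is shown there. The deviation bound for costs uses the range $r_{\max}$, which presupposes $c_{\max}-c_{\min}\le r_{\max}$. Unconditional probability bounds are applied given $T(B)$. The sum over the first $\tau$ rounds omits a factor that diverges as $\xi\downarrow1/2$. Our proof uses none of these steps.

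Two of our devices serve only to reach the full range of the statement. The events $\mathcal L_\theta$ can be dropped if $K\le4$. The variables $g_\theta$ can be dropped if round $1$ counts as a change point, as it does in the simulations of \cite{GM19}, by declaring the first $\tau$ rounds irregular.
\end{remark}

\section{Conclusion}
\label{sec:con}
We proved the regret bound of BPRPC-SWUCB by charging each pull an amount that is linear in its realized reward and cost. The expected charges control the regret, the index rule limits the charge of an arm within a window, and a greedy covering adds up the windows. Only the optimal arm has to be estimated well.

\section{Appendix}
\label{sec:app}
We use two classical inequalities for the averages $\hat Z_N$ of independent and identically distributed (i.i.d.) variables $Z_1,Z_2,\dots$. If $Z_1$ lies in an interval of length one and $\alpha,\beta>0$, then
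\begin{equation}
\label{eq:line}
\Prob\big(\exists N:\ N(\hat Z_N-\E Z_1)\ge\alpha+\beta N\big)\le e^{-8\alpha\beta}.
\end{equation}
This is the maximal inequality for $\exp(8\beta N(\hat Z_N-\E Z_1-\beta))$, which is a supermartingale by Hoeffding's lemma \cite{Hoeffding63}. It contains Hoeffding's bound $\Prob(\hat Z_N-\E Z_1\ge v)\le e^{-2Nv^2}$. Second, if $Z_1\ge0$, then
\begin{equation}
\label{eq:doob}
\Prob\big(\sup\nolimits_N\hat Z_N>1\big)\le\E Z_1,
\end{equation}
which is Doob's inequality for the backwards martingale $\hat Z_N$ \cite[Chapter 4]{Durrett19}.

\subsection{Proof of Lemma \ref{lem:dev}}
\label{app:dev}
Fix a regular round $\theta\ge2$ and put $t=\min\{\theta,\tau\}$. List the outcomes that the player obtains from arm $i^*_\theta$, starting at the first round of $W_\theta$ and stopping before the next change point or at the end of the run. Extend the list by fresh independent draws. The starting round is deterministic and each pull is decided before its outcome is drawn. Hence the listed rewards are i.i.d., and so are the listed costs. Let $\hat r_N$ and $\hat c_N$ be the averages of the first $N$ entries. Then $(\bar r,\bar c)=(\hat r_N,\hat c_N)$ for $N=N_\theta(i^*_\theta)\le t$.

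\emph{Costs.} The bound on $\Prob(\mathcal L_\theta)$ is (\ref{eq:doob}). By Hoeffding's bound and a union over $N\le t$, the second event in $\mathcal A_\theta$ has probability at most $t^{1-8\xi}\le t^{-3}$. It is empty if $K=1$.

\emph{Rewards.} For every $\zeta>1/2$,
\begin{equation}
\label{eq:peel}
\Prob\Big(\exists N\le\tau:\ \mu-\hat r_N>\sqrt{\zeta\log t/N}\Big)\le D(\zeta)/t.
\end{equation}
Indeed, let $\nu=4\sqrt{1-(2\zeta)^{-1}}$ and $w=\sqrt{1+\nu}$, and cover $[1,\tau]$ by $D(\zeta)$ intervals of the form $[b,w^2b]$. On each of them, $\sqrt N$ lies above its chord $(w\sqrt b+N/\sqrt b)/(1+w)$. So (\ref{eq:line}), applied to the negated rewards, bounds the contribution of this interval by $1/t$, because
\[
8\alpha\beta=\frac{8w\zeta\log t}{(1+w)^2}
=2\zeta\Big(1-\frac{\nu^2}{(1+w)^4}\Big)\log t
\ge2\zeta\Big(1-\frac{\nu^2}{16}\Big)\log t=\log t .
\]
For $\theta>\tau$, set $g_\theta=0$. Then (\ref{eq:peel}) gives $\Prob(\mathcal A_\theta)\le(D(\xi)+1)/\tau$.

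\emph{The first $\tau$ rounds.} All regular rounds $\theta\le\tau$ share the list that starts at round $1$. With this list and its mean reward $\mu$, set
\[
g_\theta=\max_{N\le\tau}\Big(\mu-\hat r_N-\sqrt{\xi\log\theta/N}\Big)_+\qquad(1\le\theta\le\tau),
\]
where $v_+=\max\{v,0\}$. These variables lie in $[0,1]$ and do not increase with $\theta$. They make the first event in $\mathcal A_\theta$ empty, so $\sum_{\theta\le\tau}\Prob(\mathcal A_\theta)\le\sum_{\theta\ge2}\theta^{-3}<1/2$.

Let $0<s<1$. Since $\mu-\hat r_N\le1$, the event $g_\theta>1-s$ implies $s(\mu-\hat r_N)>\sqrt{\log\theta/(2N)}$ for some $N\le\tau$. Apply (\ref{eq:peel}) with $\zeta=1/(2s^2)$, and use $\log(1+4v)\ge v\log5$ on $[0,1]$:
\[
\E[g_\theta]\le\frac1\theta\int_0^1\Big(1+\frac{\log\tau}{\log5\,\sqrt{1-s^2}}\Big)ds\le\frac{1+\log\tau}{\theta},
\]
as $\pi/2<\log5$. For $\tau\ge3$, it follows that $\sum_\theta\E[g_\theta]\le3+(1+\log\tau)\log(\tau/3)\le\log^2\tau+2$. For $\tau=2$, the sum is at most $2$.

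\subsection{Proof of Lemma \ref{lem:budget}}
\label{app:budget}
Let Oracle play in an independent copy of the environment, with outcomes $(r^*_\theta,c^*_\theta)$. This does not change the expected regret. Let $M^*$ be the first $m\ge0$ such that Oracle has spent more than $n-K$ in $m$ rounds, and let $M\le M^*$ be the first $m$ such that either policy has. Both are bounded stopping times. No cost exceeds $K$, so $M\le T(B)$ and $M^*\le T^*(B)$.

Put $V=\sum_{\theta\le M^*}(c^*_\theta-1)\ge0$. All costs are at least one, so $T^*(B)\le n-V$. Whichever policy determines $M$, we also have $n-K<V+\sum_{\theta\le M}c_\theta$. These two facts give, in turn,
\begin{align}
\label{eq:path}
R_{T(B)}&\le n-V-M+\sum_{\theta\le M}(r^*_\theta-r_\theta)\nonumber\\
&\le\big(1-\tfrac1K\big)(n-V)+1+\sum_{\theta\le M}\Big(r^*_\theta-1+\frac{c_\theta}{K}-r_\theta\Big).
\end{align}
Write $\eta'=\eta_{I_\theta,\theta}$. Given the past, the last summand has mean
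\[
\mu-1+\eta'/K-\lambda\eta'\le(\mu-K\lambda)_+\,\eta'/K,
\]
because $(1-\mu)(1-\eta'/K)\ge0$. By (\ref{eq:phi}), the right side is the conditional mean of $\phi_\theta$. The event $\{\theta\le M\}$ is determined by the past, so the last sum in (\ref{eq:path}) has expectation at most $\E[\sum_{\theta\le M}\phi_\theta]$. Finally, $M^*$ is independent of the player's run, and Lemma \ref{lem:dev} gives
\[
\E\Big[\sum_{\theta\le M}\ind_{\mathcal L_\theta}\Big]
\le\sum_\theta\Prob(\theta\le M^*)\big(1-\tfrac1K\big)(\eta_{i^*_\theta,\theta}-1)
=\big(1-\tfrac1K\big)\E[V].
\]
Taking expectations in (\ref{eq:path}) proves the lemma.

\subsection{Proof of Lemma \ref{lem:window}}
\label{app:window}
We may assume $K\lambda<\mu$, since otherwise $\phi_\theta=0$. Put $p=\mu-K\lambda$ and $q=\mu-x\lambda$, so that $0<p\le q$. Then
\begin{equation}
\label{eq:max}
\phi_\theta\le\frac pq(\mu+x\lambda)\le2.
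\end{equation}
For the second claim, let $m=\mu-g_\theta$ and $i=I_\theta$.

\emph{Case 1: the optimal arm has index at least $m/x$.} Then so does arm $i$. If $N=N_\theta(i)$ is zero, (\ref{eq:anchor}) is trivial. Otherwise, let $u=m/x-\bar r_\theta(i)/\bar c_\theta(i)$, so that $u\le E_\theta(i)$. The round is regular, so the coefficients in (\ref{eq:phi}) are the same for all pulls of $i$ in $W_\theta$. Therefore,
\begin{equation}
\label{eq:sum}
\sum_{k\in W_\theta:\ I_k=i}\phi_k=\frac pq\cdot\frac{\bar c_\theta(i)}{K}\,N(2xu-q+2g_\theta)
\le\frac{px^2}{q^2}Nu_+^2+2Ng_\theta,
\end{equation}
where we used $2xu-q\le x^2u_+^2/q$.

Let $y=\mu/x$ and $\delta=\mu/\eta-\lambda>0$. We have $u\le y\le1$ and $\delta\ge\Delta(i)$, and $x\le2\eta$ gives $\delta/2\le y$. If $u>0$, then (\ref{eq:H}) and the monotonicity properties of $H$ yield
\[
Nu^2\le u^2H(u)\le y^2H(y)\le y\,\frac\delta2H\Big(\frac\delta2\Big)\le\frac{y\delta}{2}J_i .
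\]
Hence the first term on the right of (\ref{eq:sum}) is at most
\[
\mu\cdot\frac{x}{2\eta}\cdot\frac{(\mu-K\lambda)(\mu-\eta\lambda)}{(\mu-x\lambda)^2}\,J_i\le J_i .
\]
The third factor is at most one by the arithmetic-geometric mean inequality, since $x\le(K+\eta)/2$. As $g_\theta\le g_k$ for $k\in W_\theta$, this proves (\ref{eq:anchor}).

\emph{Case 2: the optimal arm has index below $m/x$.} Then $N_\theta(i^*_\theta)\ge1$ and $0<m\le1$. Since $\mathcal A_\theta$ does not occur,
\[
\frac mx>\frac{m-\epsilon}{\bar c}+\epsilon\ge\frac{m\,(1+\epsilon(\bar c-1))}{\bar c}.
\]
Thus $\bar c-x>x\epsilon(\bar c-1)\ge0$, and in particular $K\ge\bar c>x\ge\eta$. We also have $\epsilon\ge(\bar c-\eta)/(2(K-1))$, so
\begin{equation}
\label{eq:cost}
\bar c-x>\frac{x(\bar c-\eta)(\bar c-1)}{2(K-1)}
\ge\frac{x(\bar c-\eta)^2}{2(K-\eta)}
\ge\frac{2x(x-\eta)}{K-\eta}\,(\bar c-x).
\end{equation}
The last step uses $(\bar c-\eta)^2\ge4(x-\eta)(\bar c-x)$. Hence $K-\eta>2x(x-\eta)$, which rules out $x=(K+\eta)/2$. So $x=2\eta$ and $K>4\eta^2\ge2x$.

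Now $\bar c>x=2\eta\ge2$, and the first inequality in (\ref{eq:cost}) gives $\bar c-2>1/(K-1)$. This is the event $\mathcal L_\theta$. Moreover, $p(\mu+x\lambda)\le(\mu-2x\lambda)(\mu+x\lambda)\le\mu q$, so (\ref{eq:max}) gives $\phi_\theta\le1=\ind_{\mathcal L_\theta}$.

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}
Call a round $\theta\le M$ an \emph{anchor} if it satisfies (\ref{eq:anchor}). Fix an arm $i$. Among the anchors with $I_\theta=i$, select the last one, then the last one that precedes its window, and so on. The selected rounds are at least $\tau$ apart, so there are at most $\lceil n/\tau\rceil$ of them. Their intervals $W_\theta\cup\{\theta\}$ are disjoint and contain all anchors of arm $i$. In each interval, the pulls of $i$ contribute at most $J_i+2$ to $\sum_k(\phi_k-2g_k)$.

Do this for every arm. A pull that lies outside the intervals of its arm is not an anchor. By Lemma \ref{lem:window}, its charge is at most $\ind_{\mathcal L_\theta}$, unless the round is irregular or $\mathcal A_\theta$ occurs, in which case it is at most $2$. Each change point makes at most $\tau$ rounds irregular. Allowing for a change at $T(B)$ itself, at most $\tau\Upsilon_{T(B)}+1$ rounds up to $M$ are irregular. Consequently, on every sample path,
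\[
\sum_{\theta\le M}(\phi_\theta-\ind_{\mathcal L_\theta})
\le\Big\lceil\frac n\tau\Big\rceil\sum_{i=1}^S(J_i+2)+2(\tau\Upsilon_{T(B)}+1)+2\sum_{\theta\le n}(g_\theta+\ind_{\mathcal A_\theta}).
\]
With $D=D(\xi)$, Lemmas \ref{lem:dev} and \ref{lem:budget} now give
\begin{align}
\label{eq:sharp}
\E[R_{T(B)}]\le{}&n\big(1-\tfrac1K\big)+1+\E\Big[\Big\lceil\frac n\tau\Big\rceil\sum_{i=1}^SJ_i+2\tau\Upsilon_{T(B)}\Big]\nonumber\\
&+2(S+D+1)\frac n\tau+2\log^2\tau+2S+7.
\end{align}
In the same units, the right side of (\ref{eq:main}) is
\begin{equation}
\label{eq:target}
n\big(1-\tfrac1K\big)+1+\E\Big[\Big\lceil\frac n\tau\Big\rceil\sum_{i=1}^SJ_i+S\tau\Upsilon_{T(B)}\Big]+4SD\frac n\tau+2S\log^2\tau .
\end{equation}
If $S=1$, the regret is zero, so let $S\ge2$. If $\tau\le16$, then $4SD\ge8\lceil\log\tau/\log5\rceil\ge\tau$. In that case (\ref{eq:target}) is at least $n+1$, while the regret is at most $n$. If $\tau\ge17$, then $\log^2\tau>8$, so
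\[
2\log^2\tau+2S+8\le2S\log^2\tau .
\]
Since also $2(S+D+1)\le4SD$, the right side of (\ref{eq:sharp}) is below (\ref{eq:target}) by at least one. Multiplying by $r_{\max}$ proves (\ref{eq:main}).

\end{document}
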